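# Linear Single-Server Multi-Message PIR with Side Information: The Download Cost up to a Power of log log log K

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user knows $M$ of the $K$ messages on a server and wants $N$ others, without revealing which. For $N>M$ the optimal download is known to be $K-M$. For $N\le M$, Li and Gastpar gave a closed-form expression that is achievable but is not the minimum in general. Put $\lambda=K/M$ and $\ell=\log\log(2K/N)$. For all $N\le M$, we show that the minimum download of linear schemes, with the field chosen freely, is
$$N+N(\lambda-1)\min\Big\{\log 2N,\ \frac{\log(2K/N)}{\log 2\lambda},\ \lambda+\ell\Big\}$$
up to a factor polynomial in $\log\log\log K$. The factor is an absolute constant when $\lambda\ge\min\{\log 2N,\ell^2\}$. When $\lambda\le\min\{\log 2N,\ell\}$, the first estimate also holds for nonlinear schemes. In particular, a user who knows half of the database needs $\sqrt K(\log\log K)^{1+o(1)}$ transmissions to retrieve $\lfloor\sqrt K\rfloor$ messages privately.

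## I. Introduction

A server holds $K$ independent messages. A user already has $M$ of them, and the server does not know which. The user wants $N$ further messages. It sends one query and receives coded messages in return, and the query must be independent of the set of demands. We ask how the smallest possible number of transmissions depends on $K$, $M$ and $N$, when all three may grow at arbitrary relative rates.

### A. Related Work

Private information retrieval (PIR) was introduced in [1]. Kadhe *et al.* [2] added side information and showed that one demand costs $\lceil K/(M+1)\rceil$ transmissions. Several demands were studied independently by Li and Gastpar [3] and Heidarzadeh *et al.* [4]. The optimum for $N>M$ is $K-M$. For $N\le M$, both papers partition the messages and apply an MDS code to each part, which costs on the order of $\min\{K-M,N^2K/M\}$.

Theorem 1 of [3] states that this construction is optimal among linear schemes, and [5] states the same for all schemes. Both conclude that $K-M$ transmissions are necessary once $N^2+N\ge K-M$. These optimality statements do not hold, as Example 1 and Theorem 2 show.

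The closest other work is that of Kadhe, Heidarzadeh, Sprintson and Koyluoglu [6]. They identify scalar linear schemes with the cooperative locally recoverable codes of Rawat, Mazumdar and Vishwanath [7], and deduce the lower bound $\lceil NK/(M+N)\rceil$. We know of no valid general lower bound of larger order.

The graph codes of [7] give $2NK/(M+N)$ transmissions, so [6] and [7] together already conflict with the formula of [3]. These codes need a graph with $K$ edges, degree about $M/N$ and girth above $N$. For $M\ge2N$ this makes $K$ at least exponential in $N$. Expander codes are also considered in [7].

Our constructions borrow three ideas:

- nested parity groups, from hierarchical codes [8];
- expansion, as in [7];
- Ruzsa–Szemerédi graphs, in the style of Fischer *et al.* [9] and Goel, Kapralov and Khanna [10]. Such graphs were applied to coded caching in [11].

Our converses use submodular uncrossing [12], a partition refinement in the style of regularity lemmas, and conditioning on randomly chosen coordinates [13].

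### B. Contributions

(1) For all $N\le M$, we determine the minimum download of linear schemes, with the field chosen freely, up to a power of $\log\log\log K$. We determine it up to a constant when $\lambda\ge\min\{\log2N,\ell^2\}$. The converse can exceed that of [6], [7] by an unbounded factor.

(2) We give a scheme in which different groups of messages share transmissions, and side information removes the interference. For $K=2M$ it needs only $O(N\ell\log 2\ell)$ transmissions.

(3) For $\lambda\le\min\{\log2N,\ell\}$, we prove a nearly matching converse for all schemes, linear or not.

## II. System Model and Definitions

Throughout, $1\le N\le M$ and $M+N\le K$. We write $\log$ for the base-2 logarithm. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

The messages $X_1,\dots,X_K$ are independent uniform vectors of equal length over a finite field. The demand set $W$ is a uniform $N$-subset of $[K]$. The side information set $S$ is a uniform $M$-subset of $[K]\setminus W$. The query $Q$ is a randomized function of $(W,S)$, and $(W,S,Q)$ is independent of the messages. The answer $T$ is a function of $Q$ and the messages. With $\mathsf H$ denoting entropy, we require:

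1. **Retrieval Condition:** $\mathsf H(X_W\mid T,Q,X_S,W,S)=0$.
2. **Privacy Condition:** $I(W;Q)=0$.

The number of transmissions is $\mathsf H(T\mid Q)/\mathsf H(X_1)$. A scheme is *linear* if, for each query, $T$ is linear in the message symbols. Let $R^*$ be the infimum number of transmissions over linear schemes, and $R^{\rm gen}$ the infimum over all schemes. Both infima range over all finite fields and message lengths. Put
$$\lambda=\frac KM,\qquad \ell=\log\log\frac{2K}N,\qquad \kappa=\min\{\log2N,\ell\},\qquad p=\frac{M+N}K,\qquad\alpha=1-p.$$

**Definition 1 (Rank function).** For a query $q$ of positive probability and $A,B\subseteq[K]$, let
$$\rho(A)=\frac{\mathsf H(T\mid X_{[K]\setminus A},Q=q)}{\mathsf H(X_1)},\qquad \rho(A|B)=\rho(A\cup B)-\rho(B),\qquad R=\rho([K]).$$

Since the messages are independent, $\rho$ is monotone and submodular, and $0\le\rho(A)\le|A|$. The number of transmissions is the average of $R$ over queries. In a linear scheme, $\rho(A)$ is the rank of the columns belonging to $A$, divided by the message length.

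**Definition 2 (Admissible matrix).** A matrix with $K$ columns is *admissible* for $(K,M,N)$ if every $N$-set $W$ has a disjoint set $Z$ of size $K-M-N$ such that the columns in $W$ are linearly independent modulo the span of those in $Z$.

**Example 1.** Let $(K,M,N)=(16,6,2)$. Over $\mathbb F_{17}$, take
$$T_i=\sum_{j=4i-3}^{4i}X_j\quad(1\le i\le4),\qquad T_5=\sum_{j=1}^8jX_j,\qquad T_6=\sum_{j=9}^{16}jX_j .$$

Consider first the user. Two demands in different blocks of four are decoded from the two block sums and the six other messages in those blocks. Two demands in one block are decoded from its sum, one of $T_5,T_6$, and the six other messages in that half of the database. So the matrix is admissible.

The server sees this matrix with uniformly permuted columns (Section IV), and learns nothing about the demands. Thus six transmissions suffice, whereas the formula of [3] gives seven.

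## III. Main Result

Define
$$d=\min\Big\{\log 2N,\ \frac{\log(2K/N)}{\log 2\lambda},\ \lambda+\ell\Big\}\ge1,\qquad \Phi=N+N(\lambda-1)d .$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $1\le N\le M$ and $M+N\le K$, the optimum of linear schemes satisfies*
$$\frac{c\,\Phi}{\log^2(2d)}\le R^*\le C\,\Phi\log^4(2d).\tag{1}$$
*If $\lambda\ge\min\{\log2N,\ell^2\}$, then $c\,\Phi\le R^*\le C\,\Phi$.*

**Remark 1.** If the last condition fails, then $d\le2\ell^2$. So the ratio of our upper and lower bounds is always $O(\log^6 2\ell)$, which is $O((\log\log\log K)^6)$ as $K\to\infty$. We do not determine $R^*$ exactly.

**Remark 2.** For $\lambda\ge2$, $\Phi$ has the order of $d$ times the bound of [6]. This factor is not monotone in $\lambda$. For $N=\lfloor\sqrt K\rfloor$, it has order $\log\log K$ at $\lambda=2$, order $\log K/\log\log K$ at $\lambda\approx\log K$, and order $1$ at $\lambda\approx K^{1/4}$.

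The converse rests on five lemmas, each about one fixed query. The first is essentially known [4], [6], [7].

**Lemma 1.** *In any scheme, every $W$ with $|W|\le N$ has a disjoint set $Z(W)$ of size $\alpha K$ with $\rho(W|Z(W))=|W|$. Moreover, $R\ge N\lfloor1/p\rfloor\ge\lambda N/4$.*

*Proof.* Let $|W|=N$. By privacy, some pair $(W,S)$ produces the query with positive probability. Take $Z(W)=[K]\setminus(W\cup S)$. The Retrieval Condition gives
$$\rho(W|Z(W))=I(T;X_W\mid X_S,Q=q)/\mathsf H(X_1)=N.$$
A smaller $W$ is first extended to size $N$. The equality passes to subsets because each element has rank at most 1.

If $W\subseteq F$ and $|W|=N$, submodularity gives $\rho(F\cap Z(W))\le\rho(F)-N$. This step removes at most $pK$ elements. Starting from $F=[K]$, it can be performed $\lfloor1/p\rfloor$ times. ∎

To improve this bound, we construct successive distributions of demand sets. Each is nearly invisible to the transmissions that are often used for the earlier ones, and so it forces new transmissions.

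Lemmas 2–4 concern linear schemes. In them we round $N$ down to a power of two and keep $p$ unchanged. The first statement of Lemma 1 and the inequality $N/K\le p$ remain true.

Let $P$ be the column space, with all dimensions divided by the message length, so that $\dim P=R$. We identify an index, or a set of indices, with the span of its columns. For subspaces, $\rho(F|H)=\dim(F+H)-\dim H$. Enlarge the span of $Z(W)$ to a complement $Z_W$ of the span of $W$. Then $Z_W$ contains all but at most $pK$ indices. Set
$$f_W(H)=\rho(W|Z_W+H)=R-\dim(Z_W+H).$$
This function lies in $[0,N]$ and has $f_W(0)=|W|$. It is supermodular:
$$f_W(G+H)+f_W(G\cap H)\ge f_W(G)+f_W(H).$$

Fix $\varepsilon=1/40$ and a sufficiently large absolute constant $\Lambda$ that is a power of two. Let $k\ge1$ be an integer with
$$kp\le\varepsilon^2,\qquad\Lambda^{4k}\le N,\qquad 9k\ln(1/p)\le\varepsilon^2\ln(K/N).\tag{2}$$
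Call a distribution on sets $W$ with $N/2\le|W|\le N$ *$m$-spread* if
$$\mathbb E\exp\big(m|W\cap B|/N\big)\le2\exp\big(2m|B|/K\big)\quad\text{for all }B\subseteq[K].$$
We use Jensen's inequality in the form
$$\mathbb E[U\mid E]\le\ln\mathbb E\,e^U+\ln(1/\Pr E).\tag{3}$$

**Lemma 2.** *Assume (2) and $R\le N/p^2$. Let $0\le j\le k$, let $\nu_1,\dots,\nu_j$ be distributions on sets of size at most $N$, and let $\theta_1,\dots,\theta_j>0$. Suppose that the subspace $H$ maximizes*
$$\Psi(H)=p\dim H+\sum_{i\le j}\theta_i^{-1}\ln\mathbb E_{\nu_i}e^{\theta_if_W(H)}.\tag{4}$$
*If $m$ divides $N$ and $m\sum_i\theta_i^{-1}\le\varepsilon^2N$, then there is an $m$-spread distribution all of whose sets satisfy $\rho(W|H)\le\varepsilon N$.*

*Proof.* Let $\hat\nu_i$ be the distribution proportional to $e^{\theta_if_W(H)}\nu_i$. For any subspace $F$, the inequality $\Psi(H+F)\le\Psi(H)$ reads
$$p\,\rho(F|H)+\sum_i\theta_i^{-1}\ln\mathbb E_{\hat\nu_i}e^{-\theta_i\rho(F|Z_W+H)}\le0 .$$
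By (3), any events $E_i$ with $\hat\nu_i(E_i)=e^{-c_i}$ therefore satisfy
$$\sum_i\mathbb E_{\hat\nu_i}\big[\rho(F|Z_W+H)\mid E_i\big]\ge p\,\rho(F|H)-\sum_ic_i/\theta_i.\tag{5}$$

*Protecting a sample.* Let $Y=(y_1,\dots,y_m)$ consist of independent uniform indices. For each $i$, start from $\hat\nu_i$ and process $a=1,\dots,m$ in order. Let $\gamma$ be the current probability that $y_a\notin Z_W$. If $\gamma\le1/2$, condition on $y_a\in Z_W$. Otherwise discard position $a$.

Since $y_a$ is independent of the past, $\mathbb E\gamma\le p$. So a position is discarded for this $i$ with probability at most $2p$. Also $-\ln(1-\gamma)\le2\gamma$ for $\gamma\le1/2$, so the final conditioning event $E_i$ has $\mathbb Ec_i\le2pm$. Let $\mathcal I$ be the set of positions discarded for no $i$.

*Shrinking a subspace.* Start from $F_0=P$ and make $t=\lceil(3j/p)\ln(1/p)\rceil$ steps. In each step choose $i\in[j]$ uniformly, draw $W$ from $\hat\nu_i(\cdot\mid E_i)$, and put $F_{u+1}=F_u\cap Z_W$. Given $Y$, the draws are independent. We have
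$$\rho(F_u|H)-\rho(F_{u+1}|H)=\rho(F_u|F_{u+1}+H)\ge\rho(F_u|Z_W+H).$$
Hence (5) gives
$$\mathbb E\rho(F_{u+1}|H)\le(1-p/j)\,\mathbb E\rho(F_u|H)+(p/j)\,2\varepsilon^2N .$$
It follows that $\mathbb E\rho(F_t|H)\le Rp^3+2\varepsilon^2N\le3\varepsilon^2N$. This also holds for $j=0$, where $H=P$. By construction, $F_t$ contains $y_a$ for every $a\in\mathcal I$.

Let $\Xi$ record $\mathcal I$ and the $t$ draws $(i,W)$. The divergence of $\hat\nu_i(\cdot\mid E_i)$ from $\hat\nu_i$ is $c_i$. So, in nats,
$$\sum_aI(y_a;\Xi)\le I(Y;\Xi)\le m\ln2+2pmt.\tag{6}$$

*Resampling.* Draw $Y^1,\dots,Y^{N/m}$ independently from the distribution of $Y$ given $\Xi$. Put $W'=\{y^b_a:a\in\mathcal I,\ b\le N/m\}$. Each $(Y^b,\Xi)$ is distributed as $(Y,\Xi)$, so $W'\subseteq F_t$.

Each of the $N$ entries $y_a^b$ contributes a distinct element to $W'$ unless one of three events occurs.

- Its position is discarded. This has probability at most $2kp\le2\varepsilon^2$.
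- It is repeated within $Y^b$. This has probability at most $m/K\le\varepsilon^2$.
- It occurs in another tuple.

The other tuples form a list of at most $N$ indices that depends on $Y^b$ only through $\Xi$. By the list form of Fano's inequality, the third event has probability at most $(I(y_a;\Xi)+\ln2)/\ln(K/N)$. By (6) and (2), the average of this over $a$ is at most $\varepsilon^2$. Thus $\mathbb E(N-|W'|)\le4\varepsilon^2N$.

By Markov's inequality, the event that $|W'|\ge N/2$ and $\rho(W'|H)\le\varepsilon N$ has probability at least $1-8\varepsilon^2-3\varepsilon\ge1/2$.

Finally, $m|W'\cap B|/N$ is at most the average over $b$ of the number of entries of $Y^b$ in $B$. Each $Y^b$ is uniform on $[K]^m$, so convexity gives
$$\mathbb E\exp(m|W'\cap B|/N)\le\big(1+(e-1)|B|/K\big)^m\le\exp(2m|B|/K).$$
Conditioning on the event above gives the required distribution. ∎

**Lemma 3.** *Take an $m$-spread distribution with $\varepsilon m\ge1$, all of whose sets satisfy $\rho(W|G)\le\varepsilon N$ for a fixed subspace $G$. Condition it on an event of probability at least $e^{-4\varepsilon m}$. Then every subspace $H$ satisfies*
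$$\mathbb Ef_W(H)\le9\varepsilon N+\varepsilon^{-2}p\,\rho(G|H).$$

*Proof.* Work under the conditioned distribution. Let $B=\{x:\Pr(x\in W)>N/(\varepsilon K)\}$, so that $|B|\le\varepsilon K$. By (3),
$$(m/N)\,\mathbb E|W\cap B|\le\ln2+6\varepsilon m\le7\varepsilon m.$$

Draw $r=\lceil\varepsilon^2/p\rceil$ independent sets $W^a$, and put $V^a=\operatorname{span}(W^a\setminus B)\cap G$. Then $\mathbb E\rho(W^a|V^a)\le8\varepsilon N$. The chain rule and submodularity give
$$\rho(G|H)\ge\sum_a\rho\Big(V^a\Big|H+Z_{W^a}+\sum_{b<a}V^b\Big)\ge\sum_a\Big[f_{W^a}(H)-\rho(W^a|V^a)-\sum_{b<a}\rho(V^b|Z_{W^a})\Big].$$
The term $\rho(V^b|Z_{W^a})$ is at most the number of indices of $W^b\setminus B$ outside $Z_{W^a}$. By independence, its mean is at most $pK\cdot N/(\varepsilon K)$. Since $r-1\le\varepsilon^2/p$, taking expectations gives $\rho(G|H)\ge r(\mathbb Ef_W(H)-9\varepsilon N)$. ∎

**Lemma 4.** *In a linear scheme, (2) implies $R\ge kN/(6404\,p)$.*

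*Proof.* We may assume $R\le N/p^2$, since $k\le1/p$. For $1\le i\le j\le k$, put
$$m_i=N\Lambda^{-2i},\qquad\theta_{ij}=\varepsilon\Lambda^{-i-j},\qquad\zeta=k\big(1+\theta_{kk}^{-1}\ln(N+1)\big).$$
Because $\Lambda^{2k}\le\sqrt N$ and $\Lambda$ is large, we have $\zeta\le\varepsilon^2N$ and $\varepsilon m_k\ge1$.

Start with $H_0=P$. Stage $j=1,\dots,k$ has three parts.

(a) Use Lemma 2, with the objective that $H_{j-1}$ maximized, to obtain an $m_j$-spread distribution $\nu_j$ with $\rho(W|H_{j-1})\le\varepsilon N$. The lemma applies because
$$m_j\sum_{i<j}\theta_{i,j-1}^{-1}\le2N/(\varepsilon\Lambda^2)\le\varepsilon^2N.$$

(b) Let $\Psi_j$ be the objective (4) for the current $\nu_1,\dots,\nu_j$ and the parameters $\theta_{ij}$. Let $H_j$ maximize it.

(c) For each $i\le j$, choose the integer $a=a_{ij}\in[0,N]$ that maximizes $e^{\theta_{ij}a}\,\nu_i(\lfloor f_W(H_j)\rfloor=a)$. Replace $\nu_i$ by its conditional distribution on this event, and denote the probability of the event by $e^{-c_{ij}}$.

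*The total conditioning is small.* Put $v_j=p\dim H_j+\sum_{i\le j}a_{ij}$ and $\Gamma_j=\sum_{i\le j}c_{ij}/\theta_{ij}$. The $i$-th logarithmic term of $\Psi_j(H_j)$ lies between $0$ and $a_{ij}-c_{ij}/\theta_{ij}+\zeta/k$. Hence $c_{ij}\le2N\theta_{ij}$, and
$$\sum_{j\ge i}c_{ij}\le4\varepsilon m_i,\qquad\Psi_j(H_j)\le v_j-\Gamma_j+\zeta.\tag{7}$$
The conditioning at stage $j-1$ ensures that $\Psi_j(H_j)\ge\Psi_j(H_{j-1})\ge v_{j-1}$. Since $v_0=pR$ and $v_k\le pR+kN$, summing over $j$ gives $\sum_j\Gamma_j\le2kN$.

*Each $H_j$ stays nearly optimal.* Let $\bar f_i(H)$ be the mean of $f_W(H)$ under the final version of $\nu_i$. Define the supermodular functions
$$O_j(H)=p\dim H+\sum_{i\le j}\bar f_i(H).$$
By (c), $O_j(H_j)\ge v_j$. Apply (3) to all conditioning from stage $j$ onward, and use $\theta_{ij}^{-1}=\Lambda^{j-h}\theta_{ih}^{-1}$. Together with (7), this gives, for every $H$,
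$$O_j(H)\le\Psi_j(H)+\sum_{h\ge j}\Lambda^{j-h}\Gamma_h\le O_j(H_j)+\xi_j,\qquad \xi_j=\zeta+\sum_{h>j}\Lambda^{j-h}\Gamma_h.\tag{8}$$
For $j=0$ the outer inequality holds with $\xi_0=0$. Also $\sum_j\xi_j\le k\zeta+4kN/\Lambda\le\varepsilon kN$.

*Uncrossing.* Put $B_k=0$ and $B_j=H_j+B_{j+1}$ for $j<k$, so that $B_0=P$. Supermodularity and (8) give
$$O_j(B_{j+1})\le O_j(B_j)+O_j(H_j\cap B_{j+1})-O_j(H_j)\le O_j(B_j)+\xi_j.$$
By (7), Lemma 3 applies to the final $\nu_{j+1}$ with $G=H_j$. It gives
$$\bar f_{j+1}(B_{j+1})\le9\varepsilon N+\varepsilon^{-2}p\,(\dim B_j-\dim B_{j+1}).$$
Add these two inequalities and sum over $j=0,\dots,k-1$:
$$kN/2\le O_k(0)\le pR+10\varepsilon kN+\varepsilon^{-2}pR.$$
With $\varepsilon=1/40$, this is the claim. ∎

We now return to the original $N$. Lemma 4 needs $p$ to be small. The next lemma covers large $p$ and does not need linearity. It is proved in the Appendix.

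**Lemma 5.** *Let $L$ be an integer exceeding a suitable absolute constant. Suppose that $\min\{p,\alpha\}\ge L^{-2}$ and $L^{100L}\le\min\{N,\log(K/N)\}$. Then in any scheme*
$$R\ge\frac{\alpha LN}{800\,p\ln(e/\alpha)}.$$

*Proof of Theorem 1.* We begin with the lower bounds.

Suppose that $\lambda\ge\kappa$, and let
$$d_0=\min\{\log2N,\ \log(2K/N)/\log2\lambda,\ \lambda\}.$$
Either $\lambda\ge\log2N$ or $\lambda\ge\ell$, so $d\le2d_0$. Recall that $\lambda/2\le1/p\le\lambda$. If $d_0$ exceeds a suitable absolute constant, then (2) holds for some $k=\Omega(d_0)$, and Lemma 4 gives $R=\Omega(\lambda Nd)$. Otherwise Lemma 1 gives the same conclusion. Since $\Phi\le\lambda Nd$, we get $R=\Omega(\Phi)$. This case includes every $\lambda\ge\min\{\log2N,\ell^2\}$.

Suppose that $\lambda\le\kappa$. Then $d=\Theta(\kappa)$. If $\kappa$ is bounded, Lemma 1 suffices. Otherwise take $L=\lfloor\kappa/(200\log\kappa)\rfloor$. Then $p\ge1/\kappa\ge L^{-2}$, and the last hypothesis of Lemma 5 holds. We claim that
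$$R=\Omega\big((\alpha/p)N\kappa/\log^2\kappa\big).$$
For $\alpha\ge L^{-2}$ this follows from Lemma 5. For $\alpha<L^{-2}$ it follows from $R\ge N$.

Now $\lambda-1\le2\alpha/p+N/M$. Also $(N/M)d\le2$, because $d\le1+\log(M/N)$. So $\Phi\le3N+2(\alpha/p)Nd$, and the lower bound in (1) follows.

For the upper bounds, Theorem 3 below gives $R^*=O(N+N(\lambda-1)D)$, where
$$D=\min\Big\{\log2N,\ \frac{\log(2K/N)}{\log2\lambda},\ \lambda+\ell\log^3(2\lambda)\log(\lambda+\ell)\Big\}.\tag{9}$$
If $d$ equals one of its first two terms, as it does when $\lambda\ge\log2N$, then $D\le d$. Otherwise $d=\lambda+\ell$, and $D\le d\log^4(2d)$. If $\lambda\ge\ell^2$, the third term in (9) is $O(\lambda)$, so $D=O(d)$. ∎

**Theorem 2.** *Let $1\le N\le M$ and $M+N\le K$. If $\lambda\le\kappa$, then (1) also holds for $R^{\rm gen}$. If $K=2M$, then*
$$\Omega(N\kappa/\log2\kappa)\le R^{\rm gen}\le R^*\le O(N\kappa\log2\kappa).$$

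*Proof.* The lower bound for $\lambda\le\kappa$ used only Lemmas 1 and 5, which hold for all schemes. Now let $K=2M$. For bounded $\kappa$, use $R\ge N$. For large $\kappa$ we have $1/4\le\alpha\le1/2$, so Lemma 5 gives $R=\Omega(LN)$ with $L$ as above. Finally, $D=O(\kappa\log2\kappa)$. ∎

For $K=2M$ and $N=\lfloor\sqrt K\rfloor$, the optimum is therefore $\sqrt K(\log\log K)^{1+o(1)}$. The value stated in [3], [5] is $K/2$.

## IV. Linear Coding Scheme

We first specify which messages appear in each transmission, and choose the coefficients afterwards. Assume $\lambda\ge2$ until the proof of Theorem 3.

A *row* is a subset of $[K]$, and a family may contain repeated rows. A family *serves* a set $W$ *at cost* $u$ if the elements of $W$ can be assigned distinct rows containing them, whose union has at most $u$ elements outside $W$. When separate families serve the pieces of a partition of $W$, their costs add. We may pad $[K]$ with dummy indices and delete them at the end.

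**Lemma 6.** *Split $[K]$ into $t$ parts of size at most $b$, and let $a$ be an integer with $ta\ge N$. There is a family of $O(ta\log(2\min\{t,N\}))$ rows that serves, at cost $Nb/a$, every set of size at most $N$ having either no element or at least $a$ elements in each part.*

*Proof.* Let $h\ge0$ be the least integer with $2^{h+1}a\ge N$. Then $h\le\log\min\{t,N\}$. For $i=0,\dots,h$, divide the parts into consecutive groups of $2^i$, the last possibly smaller. Use each such group as a row $2^{i+1}a$ times. This gives $O(ta(h+1))$ rows.

Call a group at level $i$ *full* if it contains at least $2^ia$ demands. The full groups with no full ancestor are disjoint and cover the demands. Such a group has at most $2^{i+1}a$ demands, because its parent is not full or $i=h$. So its own rows suffice. Its size is at most $2^ib$, which is at most $b/a$ times its number of demands. ∎

With $a=1$ and $b=\lfloor M/N\rfloor$, Lemma 6 serves all $N$-sets at cost $M$ using $O(\lambda N\log2N)$ rows.

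The other two constructions use uniformly random partitions into $q$ equal blocks. A fixed set of size $s\le q$ meets at most $s/2$ blocks with probability at most
$$\binom q{\lfloor s/2\rfloor}\Big(\frac s{2q}\Big)^s\le\Big(\frac{es}{2q}\Big)^{s/2}.\tag{10}$$
Suppose that an $s$-set meets fewer than $s$ blocks in total over several partitions. Then it meets at most $s/2$ blocks in all of the partitions except possibly one.

**Lemma 7.** *For $1\le n\le N$, there is a family of $O(\lambda n\log(2K/n)/\log2\lambda)$ rows that serves every set of size at most $n$ at cost $M/4$.*

*Proof.* This is the usual expander argument. If $M<4n$, use the $K<4\lambda n$ singletons. Otherwise put
$$g=\lfloor M/(4n)\rfloor,\qquad q=\lceil K/g\rceil,\qquad u=2\lceil\log(eK/n)/\log\lambda\rceil+9.$$
Then $4\lambda n\le q=O(\lambda n)$. Use as rows the blocks of $u$ independent partitions into $q$ blocks of size $g$. By (10), Hall's condition fails for some set of size at most $n$ with probability at most
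$$u\sum_{s=1}^n\Big[\frac{eK}s\Big(\frac{es}{2q}\Big)^{(u-1)/2}\Big]^s.$$
The bracket increases with $s$ and is at most $(eK/n)(2\lambda)^{-(u-1)/2}\le2^{-(u-1)/2}$. Since $u\ge11$, the probability is below 1. The cost is at most $ng\le M/4$. ∎

The third construction lets the user choose among many random partitions while paying for only a few. Each row combines blocks from different choices. Once a choice is made, the unwanted blocks all lie in one small set, which side information can cover. The next lemma provides this structure. It is an unbalanced, cyclic variant of the construction in [9], [10].

**Lemma 8.** *Let $J\ge2$ be an integer, $r=\lceil\log8\lambda\rceil$ and $v=\lceil2\log J\rceil$. There are a set $\mathcal P$ of size $t=(4rv)^{96r^3v}$, subsets $\Delta_1,\dots,\Delta_J$ of size at most $t/(8\lambda)$, and injections $\phi_j:\mathcal P\to\mathcal P\times[2^{r+1}]$ such that*
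$$\phi_j(x)=\phi_{j'}(x')\ \text{ and }\ j\ne j'\quad\Longrightarrow\quad x'\in\Delta_j.\tag{11}$$

*Proof.* Put $w=4rv$. Take $w$ groups of $24r$ coordinates, and form $U_j$ by choosing one coordinate at random from each group. Two such sets share at least $v$ coordinates with probability at most
$$\binom wv(24r)^{-v}\le(e/6)^v<J^{-2}.$$
So we can fix $U_1,\dots,U_J$ with pairwise intersections of size at most $v$.

Let $\mathcal P$ consist of all $r$-tuples of vectors in $\mathbb Z_w^{24rw}$. Define $\sigma_j(x)\in\mathbb Z_w^r$ by summing each vector of $x$ over $U_j$. Put
$$\Delta_j=\sigma_j^{-1}\big(\{0,\dots,w/2-1\}^r\big),\qquad\mathcal C=\{v,\dots,w/2-1\}^r.$$
Then $|\Delta_j|=2^{-r}t$ and $|\mathcal C|=(w/2)^r(1-\frac1{2r})^r\ge w^r/2^{r+1}$. Fix a map $\psi:\mathbb Z_w^r\to\mathcal C$ that is at most $2^{r+1}$-to-one.

Given $x$, add to each of its vectors the indicator of an initial segment of $U_j$ of length less than $w$. Choose the lengths so that the result $y$ has $\sigma_j(y)=\psi(\sigma_j(x))$. The pair $(y,\sigma_j(x))$ determines $x$, so $x\mapsto y$ is at most $2^{r+1}$-to-one. Numbering the preimages gives the injection $\phi_j$.

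Suppose that $y$ also arises from $x'$ under $j'\ne j$. That modification increases each entry of $\sigma_j$ by an integer between $0$ and $v$, modulo $w$. Since $\sigma_j(y)\in\mathcal C$, it follows that $x'\in\Delta_j$. ∎

**Lemma 9.** *There is a family of $O\big(\lambda N[\lambda+\ell\log^3(2\lambda)\log(\lambda+\ell)]\big)$ rows that serves every $N$-set at cost $M$.*

*Proof.* Apply Lemma 8 with $J=\lceil3\log^2(2K/N)\rceil$. Then $\log t=O(\ell\log^3(2\lambda)\log(\lambda+\ell))$. Put $n=\lceil N/\log(2K/N)\rceil$.

If $M<256N$, use the singletons. If $t>n/2$, then $\log2N=O(\ell+\log t)$, and Lemma 6 suffices. In the remaining case set
$$g=\lfloor M/(256N)\rfloor,\qquad a=\lceil K/(64gt)\rceil,\qquad q=64a,\qquad b=qg.$$
Then $K\le tb\le2K$, $\ N\le ta=O(\lambda N)$ and $b/a\le M/(4N)$.

Pad $[K]$ and split it into parts of size $b$ indexed by $\mathcal P$. For each part $x$ and each $j\in[J]$, independently choose three random partitions of that part into $q$ blocks of size $g$. Number the blocks $B(x,j,i)$ for $i\in[3q]$. Our family consists of:

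- the rows of Lemma 6 for these parts and this $a$;
- the rows of Lemma 7 for this $n$;
- for each $z\in\mathcal P\times[2^{r+1}]$ and $i\in[3q]$, the *shared row* $\bigcup_{(x,j):\,\phi_j(x)=z}B(x,j,i)$.

These three families have $O(\lambda N\log t)$, $O(\lambda N)$ and $O(\lambda^2N)$ rows, respectively.

Fix $W$. The first family serves all demands in parts with at least $a$ demands, at cost $M/4$. Call the other parts *light*.

For each $j$ and each light part $x$, take a maximum matching of its demands to the blocks $B(x,j,\cdot)$ containing them. Let $u_{xj}$ demands remain unmatched. If $u_{xj}>0$, the defect form of Hall's theorem gives a set of $s\ge u_{xj}$ demands meeting fewer than $s$ blocks. So (10) yields
$$\mathbb E\,2^{u_{xj}}\le1+\sum_{s=1}^a2^s\binom as\,3\Big(\frac{es}{2q}\Big)^s\le1+3\sum_{s\ge1}\Big(\frac{e^2}{64}\Big)^s\le2.$$
By independence across parts, $\Pr(\sum_xu_{xj}\ge n)\le2^{t-n}\le2^{-n/2}$. This happens for all $j$ with probability at most
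$$2^{-Jn/2}\le(2K/N)^{-3N/2}<\binom KN^{-1}.$$
We can therefore fix the partitions so that every $W$ has some $j$ leaving fewer than $n$ demands unmatched. The second family serves those demands at cost $M/4$.

Assign a demand matched to $B(x,j,i)$ the shared row $(\phi_j(x),i)$. These rows are distinct because $\phi_j$ is injective. By (11), each is contained in the union of its block $B(x,j,i)$ and the parts indexed by $\Delta_j$. Their total cost is at most
$$Ng+|\Delta_j|\,b\le M/4+2K/(8\lambda)=M/2.$$
The three costs sum to at most $M$. ∎

Given a fixed admissible matrix, the user proceeds as follows. This randomization is due to [6].

**Step 1:** Choose a uniform $N$-set $W'$ of columns. Let $Z'$ be a set for $W'$ as in Definition 2, fixed in advance, and let $S'=[K]\setminus(W'\cup Z')$.

**Step 2:** Choose a uniform permutation $\pi$ of $[K]$ subject to $\pi(W)=W'$ and $\pi(S)=S'$, and send it.

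**Step 3:** The server places $X_i$ at position $\pi(i)$ and returns the product of the matrix with this vector.

**Theorem 3.** *For $1\le N\le M$ and $M+N\le K$, over every sufficiently large finite field, there is an admissible matrix with $O(N+N(\lambda-1)D)$ rows, where $D$ is given by (9). With this matrix, Steps 1–3 satisfy the Retrieval and Privacy Conditions.*

*Proof.* Let $\lambda\ge2$. Lemmas 6, 7 and 9 give a family of $O(\lambda ND)$ rows serving every $N$-set at cost $M$. Place independent indeterminates on these supports. For each $W$, the assigned rows have a minor on $W$ that is a nonzero polynomial, and they vanish on at least $K-M-N$ columns. Over a large field, all these minors can be made nonzero at once. The resulting matrix is admissible.

Now let $\lambda<2$ and $z=K-M-N$. For bounded $\lambda$ we have $D=\Theta(\min\{\log2N,\ell\log2\ell\})$. If $z\le N$, use a Vandermonde matrix with $K-M\le2N$ rows. If $z\ge K/4$, then $\lambda-1\ge1/4$, and the matrix for $(K,\lfloor K/2\rfloor,N)$ suffices.

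Otherwise split $[K]$ into $u=\lfloor K/(4z)\rfloor$ parts, with sizes $K'$ between $4z$ and $8z$. Put $n=\lceil N/u\rceil\le1+8N(\lambda-1)$. Since $K'/n\le2K/N$, the first paragraph gives each part an admissible matrix for $(K',2z,n)$ with at most $R'=O(nD)$ rows. Append $N$ Vandermonde rows to each of these matrices, and take their direct sum.

Every $W$ has at most $n$ elements in some part. That part contains a $z$-set $Z$ modulo which those elements are independent, because $K'-2z-n\ge z$. In each other part, the elements of $W$ are independent by the Vandermonde rows. So $W$ is independent modulo $Z$, and $W\cup Z$ has rank at most $2N+R'$.

Multiply on the left by a generic matrix with $2N+R'$ rows. This preserves the ranks of all the sets $Z$ and $W\cup Z$, so the product is admissible. Since $D\le\log 2N\le N$, it has the stated number of rows.

For retrieval, the user subtracts the contribution of $X_S$ and reduces the answer modulo the columns in $Z'$. Admissibility then determines $X_W$.

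For privacy, fix $W$ and $\pi$. They determine $W'$, $S'$ and $S=\pi^{-1}(S')$. Hence
$$\Pr(\pi\mid W)=\binom KN^{-1}\binom{K-N}M^{-1}\frac1{N!\,M!\,(K-M-N)!}=\frac1{K!},$$
which does not depend on $W$. ∎

**Example 1 revisited.** Suppose that Step 1 selects $W'=\{1,2\}$, with $Z'=\{9,\dots,16\}$. The user puts its demands in positions 1 and 2 and its side information in positions 3 to 8. It decodes from $T_1$ and $T_5$. Whatever the demands are, the server receives each of the $16!$ permutations with equal probability.

## Appendix

We prove Lemma 5, using only Lemma 1 and the properties of $\rho$ stated after Definition 1. The demand set will contain clusters of $L$ different sizes. Each size forces a separate increase in the rank of a random sample.

Put $\Lambda=L^{20}$ and $\tau=L^{-10}$. Round $N$ down to a multiple of $L\Lambda^{2L}$, keeping $p$ and $\alpha$ unchanged. This loses at most a factor of two. We may assume $R\le L^3N$, since otherwise the claim holds. Put $\eta=N\Lambda^{-4L}$. Below, $x$ denotes an independent uniform index.

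*Cells.* We construct a partition of $[K]$, with $C_x$ the cell containing $x$, such that
$$\mathbb E_x\big[\mathbf 1_{x\in Z}\,\rho(C_x|Z)\big]\le\eta\quad\text{for every }Z\subseteq[K].\tag{12}$$
Start with one cell. Whenever some $Z$ violates (12), split every cell by $Z$. Since $\rho(C)-\rho(C\cap Z)\ge\rho(C|Z)$, this lowers $\mathbb E_x\rho(C_x)$ by more than $\eta$.

There are at most $R/\eta\le\frac12\log(K/N)$ rounds, and hence at most $\sqrt{K/N}$ cells. The cells with fewer than $N$ elements cover at most a fraction $\sqrt{N/K}\le\tau$ of $[K]$.

*Demands.* For each level $i\in[L]$, choose $m_i=\Lambda^{2i}$ independent uniform indices, called *anchors*. Put $s_i=N/(Lm_i)$. To each level-$i$ anchor whose cell has at least $N$ elements, assign $s_i$ elements of that cell. The assigned sets can be taken disjoint, since their total size is at most $N$. Let $W$ be their union, and let $Z=Z(W)$.

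*Samples.* Let $y_1,y_2,\dots$ be further independent uniform indices. Let $\mathcal F_n$ record $(y_a,\mathbf 1_{y_a\in Z})$ for $a\le n$. Let $Y_n$ be the union of the cells $C_{y_a}$ with $a\le n$ and $y_a\in Z$.

By submodularity, $r(n)=\mathbb E\rho(Y_n)$ has nonincreasing increments. It is also bounded by $R$. These facts and (12) give
$$\mathbb E\big[\mathbf 1_{x\in Z}\,\rho(C_x|Y_n)\big]=r(n+1)-r(n)\le R/n,\qquad\mathbb E\rho(Y_n|Z)\le n\eta.\tag{13}$$

*Good levels.* Define
$$n_i=\Lambda^{2i-1},\qquad I_i=(s_i/\Lambda^2,\ s_i\Lambda^2],\qquad q_i=\Pr(x\in Z\mid\mathcal F_{n_i},x),\qquad\beta_i=\mathbb E\big[q_i\mathbf 1_{\rho(C_x|Z)\in I_i}\big].$$
Any number lies in at most two of the intervals $I_i$. By (12) and Markov's inequality,
$$\sum_i\beta_i\le2\Pr\big(\rho(C_x|Z)>s_L/\Lambda^2\big)\le2(p+\eta\Lambda^2/s_L)\le4p.$$
The $q_i$ form a martingale with mean $\alpha$. Integrating the maximal inequality $\Pr(\max_iq_i\ge u)\le\min\{1,\alpha/u\}$ over $u\in(0,1]$ gives the second bound $\sum_i\beta_i\le2\alpha\ln(e/\alpha)$.

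One of $p$ and $\alpha$ is at least $1/2$, so
$$\sum_i\beta_i\le\beta:=8p\alpha\ln(e/\alpha).$$
At least half of the levels therefore have $\beta_i\le2\beta/L$. Fix such a level, and write $m,s,n,n'$ for $m_i,s_i,n_i,n_{i+1}$.

*The increase at a good level.* Put $t=\lceil\alpha L/(6\beta)\rceil$. Draw $t$ copies of the anchors, their assigned sets and $Z$ from the conditional distribution given $\mathcal F_n$. Given $\mathcal F_n$, make the copies independent of each other, of the original, and of all later samples.

Let $Z^b$ be the copy of $Z$ numbered $b$. Let $A^b$ be the union of the sets assigned to those level-$i$ anchors of copy $b$ that lie in the original $Z$. Then $\rho(A^b|Z^b)=|A^b|$. Submodularity gives
$$\begin{aligned}\rho(Y_{n'}|Y_n)&\ge\rho\Big(\bigcup_bA^b\Big|Y_n\Big)-\sum_b\rho(A^b|Y_{n'})\\&\ge\sum_b\Big[|A^b|-\rho(Y_n|Z^b)-\rho(A^b|Y_{n'})-\sum_{a<b}\rho(A^a|Z^b)\Big].\end{aligned}\tag{14}$$

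The record $\mathcal F_n$ carries at most $n$ bits about the $m$ independent level-$i$ anchors. So a randomly selected level-$i$ anchor of one copy has mutual information at most $n/m=1/\Lambda$ with the original, the samples and the other copies taken together. By Pinsker's inequality, replacing this anchor by $x$ changes their joint distribution by at most $\tau$ in total variation.

Each anchor contributes at most $s$ to any size or rank, and $ms=N/L$. Also $(Y_n,Z^b)$ is distributed as $(Y_n,Z)$. With (13) and $R/\Lambda\le\tau N/L$, we obtain
$$\mathbb E|A^b|\ge(\alpha-2\tau)\frac NL,\qquad\mathbb E\rho(Y_n|Z^b)\le n\eta\le\tau\frac NL,\qquad\mathbb E\rho(A^b|Y_{n'})\le m\Big(\frac R{n'}+\tau s\Big)\le2\tau\frac NL.$$

For the last term of (14), put $\sigma=\rho(C_x|Z^b)$. We use
$$\min\{s,\sigma\}\le s\mathbf 1_{\sigma\in I_i}+(s+\sigma)/\Lambda^2,\qquad\sigma\le\rho(C_x|Y_n)+\rho(Y_n|Z^b).$$
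Conditional independence gives $\Pr(x\in Z,\ \sigma\in I_i)=\beta_i$. So for $a\ne b$, (13) yields
$$\mathbb E\rho(A^a|Z^b)\le m\Big(\tau s+\beta_is+\frac{s+R/n+n\eta}{\Lambda^2}\Big)\le(\beta_i+4\tau)\frac NL\le\frac{3\beta}L\cdot\frac NL.$$
The last step uses $\beta\ge4L^{-2}$.

Since $(t-1)\,3\beta/L\le\alpha/2$, taking expectations in (14) gives
$$r(n_{i+1})-r(n_i)\ge t\,\frac NL\Big(\frac\alpha2-5\tau\Big)\ge\frac{\alpha^2N}{24\beta}.$$
Summing over at least $L/2$ good levels gives $R\ge\alpha LN/(384\,p\ln(e/\alpha))$. Undoing the rounding of $N$ proves Lemma 5. ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," FOCS, 1995.

[2] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb and A. Sprintson, "Private information retrieval with side information," arXiv:1709.00112.

[3] S. Li and M. Gastpar, "Single-server multi-message private information retrieval with side information," Allerton, 2018; arXiv:1808.05797.

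[4] A. Heidarzadeh, B. Garcia, S. Kadhe, S. El Rouayheb and A. Sprintson, "On the capacity of single-server multi-message private information retrieval with side information," Allerton, 2018; arXiv:1807.09908.

[5] S. Li and M. Gastpar, "Single-server multi-message private information retrieval with side information: the general cases," ISIT, 2020.

[6] S. Kadhe, A. Heidarzadeh, A. Sprintson and O. O. Koyluoglu, "On an equivalence between single-server PIR with side information and locally recoverable codes," arXiv:1907.00598.

[7] A. S. Rawat, A. Mazumdar and S. Vishwanath, "Cooperative local repair in distributed storage," arXiv:1409.3900.

[8] A. Duminuco and E. Biersack, "Hierarchical codes: how to make erasure codes attractive for peer-to-peer storage systems," IEEE P2P, 2008.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky, "Monotonicity testing over general poset domains," STOC, 2002.

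[10] A. Goel, M. Kapralov and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," SODA, 2012.

[11] K. Shanmugam, A. M. Tulino and A. G. Dimakis, "Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs," ISIT, 2017.

[12] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," SODA, 2012.
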